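\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\check x}
\newcommand{\hx}{\hat x}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{defi}{Definition}[section]

\begin{document}

\title{The Cost of Integrating Lipschitzian Dynamical Systems in Abs-Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst case cost of integrating $\dot x=F(x)$ over a unit time interval when $F$ is normalized to Lipschitz constant one and is composed of analytic functions and $\nu$ nested layers of absolute values. Let $w$ bound the dimension and the size of each layer. A defect correction method on growing meshes reaches accuracy $\eps$ with
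\[\exp\Big((1+o(1))\sqrt{2\nu\,\log w\,\log(1/\eps)}\,\Big)\]
operations, however the trajectory meets the kinks. Here $w\to\infty$, $\nu\log w=o(\log(1/\eps))$, $\log\log(1/\eps)=o(\log w)$, and the analyticity constants are polynomial in $w$. In this range no method with piecewise polynomial output can improve the constant $2$, even for piecewise linear $F$. For the final value alone, with piecewise linear $F$, fixed $\nu$ and $\eps=w^{-\kappa}$, the optimal running time is $w^{\sqrt{2\nu\kappa}+\mathcal O(\nu)}$ under the strong exponential time hypothesis. If the number of required digits is part of the input, the problem is PSPACE-complete already for piecewise linear $F$ with a single layer of absolute values.
\end{abstract}

\noindent{\bf Keywords} Piecewise Smooth, Abs-Normal Form, Switching Depth, Defect Correction, Continuous Output, Computational Complexity

\section{Introduction}

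Simulation programs often contain calls to $\mathrm{abs}$, $\min$ and $\max$, and the vector fields they define are then Lipschitz continuous but have kinks. We study the initial value problem
\begin{equation}\label{ivp}
\dot x(t)=F(x(t)),\qquad x(0)=0,\qquad 0\le t\le 1,
\end{equation}
for such a field, with time scaled so that its Lipschitz constant is one.

Griewank, Hasenfelder, Radons and Streubel \cite{GHRS} showed that the accuracy lost at a kink can be recovered from the structure of the program. Their generalized trapezoidal rule integrates the piecewise linearization of \cite{Gri} exactly. It has order two, and extrapolation yields order three along trajectories with finitely many kinks. Piecewise polynomial expansions of any order, and multistep methods based on them, followed in \cite{STG,GST}. For analytic elementary functions a trajectory switches only finitely often \cite{KB}.

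These results leave open what accuracy \emph{costs}. The number of pieces to be integrated and the error constants both depend on the program, and for a large program this dependence can outweigh the order. We measure a program by its \textbf{width} $w$ and its \textbf{switching depth} $\nu$, that is, the nesting depth of its absolute values. Throughout we write $L=\log(1/\eps)$ for a tolerance $\eps$.

The answer comes from a balance of two effects. Evaluating $F$ along a piecewise polynomial curve can multiply the number of pieces by about $B=w^\nu$. Integrating over pieces of length $B^{-k}$ reduces amplitudes by the factor $B^{-k}$. After $K$ rounds there are about $B^K$ pieces, and the amplitudes are about $B^{-K^2/2}$. We construct a method that makes its error this small, and a system whose solution has this many oscillations of this size. For the classes defined in Section 2 we obtain the following results.
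\begin{itemize}
\item Accuracy $\eps$ is reached with $\exp((1+o(1))\sqrt{2\nu L\log w})$ operations, and in the worst case every piecewise polynomial approximation of the solution needs that many coefficients. This holds if $\nu\log w=o(L)$, $\log L=o(\log w)$ and the analyticity constants are polynomial in $w$ (Theorem \ref{sharp}).
\item For piecewise linear systems of fixed depth, convergence order $p$ costs a factor $w^{\nu p/2+\mathcal O(\nu)}$, up to logarithms. The lower bound is unconditional for methods with piecewise polynomial output. Under the strong exponential time hypothesis (SETH) it holds for every algorithm that computes $x(1)$ (Theorem \ref{seth} and Corollary \ref{price}).
\item Computing a prescribed number of digits of $x(1)$ is PSPACE-complete for systems of the form $\dot x=Ax+b+C|Zx+c|$ (Theorem \ref{pspace}). For normalized linear systems, in contrast, the exponential series does this in polynomial time.
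\end{itemize}

The closest earlier lower bound is due to Kawamura \cite{Kaw}. Answering a question of Ko \cite{Ko}, he proved that a polynomial time computable Lipschitz right hand side can have a PSPACE-complete solution. His right hand side decodes the binary digits of $t$, so exponentially many oscillations are built into it. At depth one our $F$ has at most $w$ kinks along any line, and the fast clock has to be produced by the dynamics. Lower bounds under SETH for the quadrature of ReLU networks in high dimension are given in \cite{FGZ}.

Several of our tools are borrowed. The correction sweep is a variant of deferred correction \cite{Ste,DGR}. Repeated folding is familiar from neural networks \cite{MPCB,Tel}, and splitting Boolean variables into groups is standard in reductions from SETH \cite{PW}. Evaluating a quantified formula by accumulating truth values and then erasing them is Kawamura's idea.

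\subsection*{Content and Structure}
Section 2 defines the problem classes. Section 3 constructs the method and bounds its error and cost. Section 4 builds a family of hard systems, from which Section 5 derives the lower bounds. Section 6 discusses the scope of the results.

\section{Piecewise Analytic Model}

By $\norm\cdot$ we denote the infinity norm and the operator norm it induces. Logarithms are natural unless a base is shown, and $u_+=(u+|u|)/2$. Sorting the absolute values of a program by their nesting level gives the following abs-normal form.

\begin{defi}
An \textbf{evaluation procedure} of width $w$ and switching depth $\nu\ge1$ computes $F(x)\in\R^n$ by
\[a_1=x,\qquad z_l=f_l(a_l),\quad a_{l+1}=(a_l,|z_l|)\quad(l=1,\dots,\nu),\qquad F(x)=f_{\nu+1}(a_{\nu+1}),\]
where $x$ and each $z_l$ have at most $w$ components. The smooth maps $f_l$ are its \textbf{blocks}, and the components of $z_l$ are the \textbf{switching variables} of layer $l$.
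\end{defi}

\begin{defi}
Let $Q=[-2,2]^n$ and let $\beta\ge2$ be an integer. The class $\cA(w,\nu,\beta)$ consists of the procedures with the following properties.
\begin{itemize}
\item[(A1)] For $x\in Q$ and $l\le\nu+1$ we have $\norm{a_l(x)}\le\beta$. The block $f_l$ is holomorphic with $\norm{f_l'}\le\beta$ on the union of the open complex balls of radius $1/\beta$ about the points $a_l(x)$, $x\in Q$, and it is real at real points.
\item[(A2)] $F$ has Lipschitz constant $1$ on $Q$, and $\norm F\le1$ on $[-1,1]^n$.
\end{itemize}
The class $\cL(w,\nu)$ consists of the procedures whose blocks are affine with rational coefficients and have all \textbf{row sums} at most $1$. A row sum is the sum of the moduli of the coefficients of one component, the constant term included.
\end{defi}

Induction over the layers gives $\cL(w,\nu)\subset\cA(w,\nu,2)$. The upper bound will be proved for the larger class and the lower bounds for the smaller one. By compactness, every procedure with analytic blocks that is defined on $Q$ satisfies (A1) for some $\beta$. Condition (A2) fixes the unit of time and ensures that \eqref{ivp} has a unique solution, with $\norm{x(t)}\le t$. Since $Q$ is convex, (A1) implies that $a_l$ has Lipschitz constant $\beta^{l-1}$ on $Q$.

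Piecewise polynomials need not be continuous unless we say so. Their components share one partition into intervals. If the degrees on these pieces are $d_1,\dots,d_N$, we call $\sum_j(d_j+1)$ the \textbf{size}.

An \textbf{approximate trajectory} is a continuous piecewise polynomial $\cx:[0,1]\to Q$ with $\cx(0)=0$. Its \textbf{defect} is the essential supremum of $\norm{\cx'-F(\cx)}$. If the defect is at most $\theta$, Gronwall's inequality gives
\begin{equation}\label{gron}
\norm{\cx(t)-x(t)}\le(e-1)\theta\le2\theta\qquad(0\le t\le1).
\end{equation}

We count bit operations on a random access machine and \textbf{block evaluations}. The latter return one $f_l$ at a rational point to a prescribed accuracy. For the class $\cL$ all running times include the cost of these evaluations.

\section{Defect Correction on Growing Meshes}

Fix $F\in\cA(w,\nu,\beta)$ and $0<\eps\le\frac12$, and put
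\begin{equation}\label{par}
\delta=\frac{\eps}{64},\qquad D=\Big\lceil\log_2\frac{3(\nu+1)\beta^{\nu+1}}{\delta}\Big\rceil,\qquad B=4D^2(4wD^3)^\nu,\qquad H=32\beta^{\nu+1}.
\end{equation}
We first propagate a polynomial through the evaluation procedure, in the spirit of \cite{STG,GST}, and count the pieces that arise.

\begin{lemma}\label{eval}
Let $I$ be an interval of length at most $1/H$, and let $\pi:I\to Q$ be a polynomial of degree at most $D$ with $\norm{\pi'}\le2$. One can construct a piecewise polynomial $u$ of degree less than $D$, with at most $B$ pieces, such that $\norm{u-F(\pi)}\le\delta$ on $I$.
\end{lemma}

\begin{proof}
Let $\eta=3\cdot2^{-D}$ and $E_l=(l-1)\beta^{l-1}\eta$. Then $\beta E_l+\eta\le E_{l+1}$ and $E_{\nu+2}\le\delta$. In particular, $E_l\le1/(8\beta)$ for $l\le\nu+1$. Starting from $\tilde a_1=\pi$, we construct piecewise polynomials $\tilde a_l$ of degree at most $D$, with at most $(4wD^3)^{l-1}$ pieces, that satisfy $\norm{\tilde a_l-a_l(\pi)}\le E_l$.

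\emph{The smooth block.} Fix $t_0\in I$ and put $a_*=a_l(\pi(t_0))$. On $I$ we have
\[\norm{\tilde a_l-a_*}\le E_l+2\beta^\nu/H\le1/(4\beta).\]
Consider a piece of $\tilde a_l$ of length $\ell$. By Markov's inequality, the $j$-th derivative of $\tilde a_l-a_*$ is bounded there by $(2D^2/\ell)^j/(4\beta)$. Taylor expansion shows that $\norm{\tilde a_l-a_*}\le e/(4\beta)<1/\beta$ at all complex points within distance $\rho=\ell/(2D^2)$ of the piece. There $g=f_l\circ\tilde a_l$ is holomorphic and $\norm{g-f_l(a_*)}\le1$. Cauchy's estimate gives $\norm{g^{(D)}}\le D!\,\rho^{-D}$ on the piece.

Divide the piece into $4D^2$ parts of length $\rho/2$, and interpolate $g$ at $D$ equidistant nodes on each part. The interpolation error is at most $2^{-D}$. We express the interpolant in a local variable ranging over $[0,1]$. We use values of $g$ of accuracy $2^{-2D}$ and round the coefficients to multiples of $2^{-2D}$. The Lebesgue constant is at most $2^{D-1}$, so this adds an error of at most $2^{-D}$. The result $\tilde g$ satisfies
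\begin{equation}\label{blockerr}
\norm{\tilde g-f_l(a_l(\pi))}\le\beta E_l+2\cdot2^{-D}.
\end{equation}
For $l=\nu+1$ we set $u=\tilde g$, which proves the claim.

\emph{The absolute values.} Let $l\le\nu$. Since $\norm{\tilde g-f_l(a_*)}\le2$, the derivative of $\tilde g$ in the local variable is bounded by $4D^2$. Put $\mu=2^{-D}/(8D^2)$. For every root in $[0,1]$ of a component $\tilde g_i\not\equiv0$, cut the part at a multiple of $\mu$ within distance $\mu$ of that root. This leaves at most $wD$ subintervals. On each of them approximate $|\tilde g_i|$ by $\pm\tilde g_i$, with a sign that is correct at the midpoint.

If this sign is wrong at a point $t$, a root lies between $t$ and the midpoint. That root is within $\mu$ of an endpoint of the subinterval, hence within $\mu$ of the endpoint on the side of $t$, and hence within $\mu$ of $t$. The error is therefore at most $2\cdot4D^2\mu=2^{-D}$. Appending these approximations to $\tilde a_l$ gives $\tilde a_{l+1}$. By \eqref{blockerr} its error is at most $\beta E_l+\eta\le E_{l+1}$, and the number of pieces has grown by a factor of at most $4D^2\cdot wD$.
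\end{proof}

Let $\cx$ be an approximate trajectory with breakpoints $0=t_0<\dots<t_N=1$. A \textbf{sweep} produces a new curve $\hx$ with $\hx(0)=0$, one interval after the other:
\begin{equation}\label{sweep}
c_j=\hx(t_j)-\cx(t_j),\qquad \hx(t)=\hx(t_j)+\int_{t_j}^tu_j(s)\,\mathrm ds\quad\text{for }t\in[t_j,t_{j+1}].
\end{equation}
Here $u_j$ is the approximation of $F(\cx+c_j)$ from Lemma \ref{eval}. Because of the shift $c_j$, the gain of a sweep is governed by the length of the pieces and not by the length of the whole time interval.

\begin{lemma}\label{gain}
Let $\cx$ have degree at most $D$, pieces of length at most $\min(h,1/H)$, and defect at most $\theta$, where $\delta\le\theta\le\frac1{12}$. Then \eqref{sweep} defines an approximate trajectory of degree at most $D$. It has at most $B$ times as many pieces as $\cx$, and its defect is at most $\delta+6h\theta$.
\end{lemma}

\begin{proof}
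By \eqref{gron} and (A2) we have $\norm\cx\le1+2\theta$ and $\norm{\cx'}\le1+3\theta\le2$. We show by induction over the pieces that
\begin{equation}\label{close}
\norm{\hx(t)-\cx(t)}\le2\theta(e^t-1).
\end{equation}
If this holds up to $t_j$, then $\norm{\cx+c_j}\le1+6\theta\le2$, so Lemma \ref{eval} applies. On $[t_j,t_{j+1}]$ we get
\begin{align*}
\norm{\hx'-\cx'}&\le\norm{u_j-F(\cx+c_j)}+\norm{F(\cx+c_j)-F(\cx)}+\norm{F(\cx)-\cx'}\\
&\le\delta+\norm{c_j}+\theta\le2\theta e^{t_j}.
\end{align*}
Integration proves \eqref{close} up to $t_{j+1}$, so $\hx$ stays in $Q$. It also gives $\norm{\hx-\cx-c_j}\le2e\theta h\le6h\theta$ on this piece. Hence
\[\norm{\hx'-F(\hx)}\le\delta+\norm{F(\cx+c_j)-F(\hx)}\le\delta+6h\theta.\qedhere\]
\end{proof}

The method is as follows.
\begin{enumerate}
\item Let $x^{(1)}$ be the explicit Euler polygon with $H$ steps. Its slopes are computed by Lemma \ref{eval} with constant $\pi$, rounded to multiples of $1/64$ and clipped to $[-1,1]$.
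\item Given $x^{(k)}$, add the multiples of $1/(6B^k)$ to its breakpoints and perform one sweep. Call the result $x^{(k+1)}$.
\item Return $x^{(K)}$, where $K$ is the least positive integer with $B^{K(K-1)/2}\ge1/\eps$.
\end{enumerate}

\subsection*{Convergence results}

\begin{theorem}\label{upper}
Let $F\in\cA(w,\nu,\beta)$ and $0<\eps\le\frac12$. The output $x^{(K)}$ is continuous, has degree at most $D$ and satisfies $\norm{x^{(K)}-x}\le\eps$ on $[0,1]$. We have $K\le2+\sqrt{2L/\log B}$, and the number of pieces is at most
\begin{equation}\label{N}
N=(H+6K)\,B^2\exp\sqrt{2L\log B}\,.
\end{equation}
The computation takes $\mathcal O(ND^2)$ block evaluations of accuracy $2^{-2D}$ and $Nw(D+\log w)^{\mathcal O(1)}$ further bit operations. All numbers involved have $(D+\log w)^{\mathcal O(1)}$ bits.
\end{theorem}

\begin{proof}
Put $\theta_k=2\delta+\frac1{16}B^{-k(k-1)/2}$, so that $\delta\le\theta_k\le\frac1{12}$. The Euler polygon stays in $[-1,1]^n$ and has defect at most $\frac1{32}+\frac1H\le\theta_1$. All later partitions refine its partition. If $x^{(k)}$ has defect at most $\theta_k$, Lemma \ref{gain} bounds the defect of $x^{(k+1)}$ by $\delta+B^{-k}\theta_k\le\theta_{k+1}$. By \eqref{gron} the final error is at most $2\theta_K\le4\delta+\eps/8<\eps$.

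The numbers of pieces satisfy $N_1=H$ and $N_{k+1}\le B(N_k+6B^k)$. Thus $N_k\le(H+6k)B^k$. Since $K\ge2$ is minimal, $(K-2)^2\le(K-1)(K-2)<2L/\log B$. This gives the bound on $K$ and \eqref{N}, and also $\sum_{k\le K}N_k\le2N$.

For the cost, note that $\nu$, $\log\beta$, $L$ and $K$ are all $\mathcal O(D)$. The grids of steps 1 and 2 have the common denominator $6HB^K$. Each of the $\nu+1$ blocks in a sweep multiplies the common denominator of the breakpoints by at most the fixed integer $4D^2/\mu$. So all breakpoints have a common denominator $q$ with $(D+\log w)^{\mathcal O(1)}$ bits.

The local coefficients of the $u_j$ are multiples of $2^{-2D}$. Hence those of each $x^{(k)}$ have the common denominator $2^{2D}D!\,q$, and by Markov's inequality they have modulus $2^{D^{\mathcal O(1)}}$. All other polynomials are rounded interpolants, or arise from these and the $x^{(k)}$ by a shift $c_j$ and by restriction to subintervals. This bounds the bit lengths.

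Interpolation, restriction and the approximation of real roots take time polynomial in the degree and the bit length; for the roots one can use Sturm sequences and bisection. Every intermediate partition of a sweep is refined by its last one. Per piece of $x^{(k)}$ we therefore need at most $(\nu+1)D\le D^2$ block evaluations and $w(D+\log w)^{\mathcal O(1)}$ other operations. Step 1 costs as much as $HB\le N$ such pieces.
\end{proof}

No assumption was made on how often, or at which angle, the trajectory meets the kinks of $F$.

\section{A Cascade of Folds}

We now construct piecewise linear systems for which the growth of the meshes is necessary. We allow large coefficients at first and remove them by rescaling at the end. All state variables start at zero.

Fix an integer $b\ge1$ and put $R=12b$. For $0\le i<b$ we call $[12i,12i+12]$ the $i$-th \textbf{cell} and $[12i+3,12i+9]$ its \textbf{core}. A \textbf{profile} is a continuous piecewise linear function $f:\R\to[-2,2]$ with integer breakpoints that vanishes outside $(0,R)$. Every profile can be written as
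\begin{equation}\label{profile}
f(y)=\sum_{j=0}^Rc_j\,|y-j|,\qquad c_j=\tfrac12\big(f(j+1)-2f(j)+f(j-1)\big),\qquad\sum_j|c_j|\le5R.
\end{equation}
So any number of profiles of the same argument $y$ can be evaluated with the $R+1$ switching variables $y-j$.

\begin{defi}
A continuous function $y:[0,1]\to\R$ is a \textbf{scan} of speed $v$ if $\{t:0<y(t)<R\}$ is a finite union of disjoint open intervals, called \textbf{passes}, of the following two kinds. In a \textbf{forward} pass $y$ runs from $0$ to $R$ with slope $v$. In a \textbf{backward} pass it runs from $R$ to $0$ with slope $-v$.
\end{defi}

\begin{lemma}\label{replay}
Let $y$ be a scan of speed $v$, and let $S\in C^1(\R)$ vanish outside $(0,R)$.
\begin{itemize}
\item[(i)] The solution of $\dot u=vS'(y)$, $u(0)=0$, equals $S(y)$ in forward passes, $-S(y)$ in backward passes and $0$ elsewhere.
\item[(ii)] If $S\in C^2(\R)$, the solution of $\ddot u=v^2S''(y)$, $u(0)=\dot u(0)=0$, is $S(y)$.
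\end{itemize}
\end{lemma}

\begin{proof}
Within a pass the stated functions satisfy the equations by the chain rule. Outside the passes and at their endpoints, $S(y)$ and $S'(y)$ vanish, and so does $S''(y)$ in case (ii).
\end{proof}

\subsection*{The Clock}

Let $X'$ be the profile that vanishes outside the cores and takes the values $0,1,1,0,-1,-1,0$ at the seven integers of each core. Its antiderivative $X$ with $X(0)=0$ is nonnegative and vanishes outside the cores. At the integers of a core it takes the values $0,\frac12,\frac32,2,\frac32,\frac12,0$. Let $\bar X$ be the profile that interpolates $X$ at the integers.

Fix $\nu,K\ge1$ and put $m=\nu K$ and $v_g=R^g$. Let $\dot\tau=1$ and $y_1=R\tau$. For $g=1,\dots,m$ define
\begin{equation}\label{clock}
y_{g+1}=\begin{cases}R\big(\bar X(y_g)-\frac12\big)&\text{if }\nu\nmid g,\\[2pt]
R\big(Y_g-\frac12\big),\quad\text{where }\dot Y_g=v_gX'(y_g),&\text{if }\nu\mid g.\end{cases}
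\end{equation}
The state variables are $\tau$ and the $Y_g$. The switching variables $y_g-j$ belong to layer $1+((g-1)\bmod\nu)$. Thus every $\nu$-th fold passes through an integrator, which keeps the switching depth at $\nu$.

\begin{lemma}\label{nest}
Each $y_g$, $g\le m+1$, is a scan of speed $v_g$. For $g\le m$, every pass of $y_{g+1}$ lies within a pass of $y_g$, and during it $y_g$ stays in the core of one cell. Every forward pass of $y_g$ contains, for each cell, exactly one forward and one backward pass of $y_{g+1}$. If $\nu\mid g$, backward passes of $y_g$ contain no passes of $y_{g+1}$.
\end{lemma}

\begin{proof}
The function $y_1=Rt$ has a single forward pass. Both $X$ and $\bar X$ take values in $(\frac12,\frac32)$ exactly on the intervals $(12i+4,12i+5)$ and $(12i+7,12i+8)$. There they are linear with slopes $1$ and $-1$, respectively. This gives the induction step for $\nu\nmid g$. If $\nu\mid g$, Lemma \ref{replay} shows that $Y_g=X(y_g)$ in forward passes, where the same argument applies. Elsewhere $Y_g\le0$, so that $y_{g+1}<0$.
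\end{proof}

Each pass of $y_{g+1}$ thus has an \textbf{address} $(i_1,\dots,i_g)$, which lists the cells occupied by $y_1,\dots,y_g$. All $b^g$ addresses occur.

\subsection*{Evaluating a Formula}

Let $\Phi$ be a Boolean formula in conjunctive normal form with $M\ge0$ clauses. Suppose that its variables are split into $m$ groups of at most $\log_2b$ variables each. Cell $i$ of $y_g$ stands for the assignment of group $g$ given by the last binary digits of $i$. The addresses of the passes of $y_{m+1}$ then run through all assignments of $\Phi$.

Let $P$ be the cubic B-spline with knots $0,1,2,3,4$. It is $C^2$ and satisfies $0\le P\le P(2)=\frac23$, $|P'|\le1$ and $\int P=1$, and its integer translates sum to one. Hence $U_i(y)=\sum_{j=0}^8P(y-12i-j)$ is supported in cell $i$ and equals one on its core. For a clause $c$, let $S_{c,g}$ be the sum of the $U_i$ over the cells $i$ whose assignment of group $g$ makes a literal of $c$ true. Since $P''$ takes the values $0,1,-2,1,0$ at the knots, $P''$ and all $S_{c,g}''$ are profiles. With $v=v_{m+1}$ we add the equations
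\begin{align}
\ddot\sigma_c&=\sum_{g=1}^mv_g^2\,S_{c,g}''(y_g),\qquad\dot\gamma=vP''(y_{m+1}),\qquad\dot G=v\gamma,\label{e1}\\
\dot r&=v\sum_c\big[(\gamma-\sigma_c)_+-(-\gamma-\sigma_c)_+\big],\label{e2}\\
\dot\omega&=v\,(G-r)_+.\label{e3}
\end{align}
Both $\sigma_c$ and $\dot\sigma_c$ are state variables. The new switching variables $\gamma\pm\sigma_c$ and $G-r$ belong to the first layer.

\begin{lemma}\label{test}
We have $G=P(y_{m+1})$. The function $(G-r)_+$ equals $G$ in the passes of $y_{m+1}$ whose address satisfies $\Phi$ and vanishes elsewhere. Each such pass contributes exactly $1$ to $\omega(1)$.
\end{lemma}

\begin{proof}
By Lemma \ref{replay}, $\sigma_c=\sum_gS_{c,g}(y_g)$, $G=P(y_{m+1})$ and $|\gamma|\le1$. Outside the passes of $y_{m+1}$ we have $\gamma=0$ and hence $\dot r=0$.

During a pass all of $y_1,\dots,y_m$ lie in cores. So $\sigma_c$ is a constant nonnegative integer, which is zero exactly if the address violates $c$. The bracket in \eqref{e2} equals $\gamma$ if $\sigma_c=0$ and vanishes otherwise. Thus $\dot r=k\dot G$, where $k$ is the number of violated clauses. As $G$ vanishes at both ends of each pass, we get $r=kG$ within a pass and $r=0$ outside the passes. Finally, the integral of $vG$ over a pass is $\int P=1$.
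\end{proof}

\subsection*{Rescaling}

\begin{proposition}\label{cascade}
Let $\nu,K,b\ge1$, $R=12b$ and $\eps_0=R^{-\nu(K+9)^2/2}$. Let $\Phi$ have at most $R$ clauses and at most $\nu K\lfloor\log_2b\rfloor$ variables. There is an explicit $F\in\cL(13b(K+3),\nu)$, with coefficients of $\mathcal O(\nu K^2\log R)$ bits, whose solution has the following properties.
\begin{itemize}
\item[(i)] One component alternates between $0$ and a fixed value $A\ge8\eps_0$ along an increasing sequence of $2b^{\nu K}$ times.
\item[(ii)] Another component has final value $0$ if $\Phi$ is unsatisfiable, and at least $12\eps_0$ otherwise.
\end{itemize}
\end{proposition}

\begin{proof}
The system \eqref{clock}--\eqref{e3} has dimension $K+2M+5$. Each layer has at most $(K+1)(R+1)+2M+1$ switching variables. Both numbers are at most $(K+3)(R+1)\le13b(K+3)$.

Replace every state or switching variable $V$ by $R^{-\lambda(V)}V$ with an integer $\lambda(V)\ge0$. Since the absolute value is positively homogeneous, this gives a system of the same form. Suppose that the equation for $V$ has row sum at most $R^k$. Its new row sum is at most one if $\lambda(V)\ge k+\lambda(V')$ for all $V'$ on its right hand side, where a constant term counts with $\lambda=0$. The dependencies are acyclic, so the exponents can be chosen successively.

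Take $\lambda(\tau)=0$. Give all variables $y_g-j$ the same exponent $\lambda_g$, starting with $\lambda_1=4$.
\begin{itemize}
\item If $\nu\nmid g$, then by \eqref{profile} the row sum of $y_{g+1}-j$ is at most $5R^2+2R\le R^4$. We take $\lambda_{g+1}=\lambda_g+4$.
\item If $\nu\mid g$, the row sums of $\dot Y_g$ and $y_{g+1}-j$ are at most $R^{g+2}$ and $R^2$. We take $\lambda(Y_g)=\lambda_g+g+2$ and $\lambda_{g+1}=\lambda_g+g+4$.
\end{itemize}
It follows that $\lambda_{m+1}=4(m+1)+\nu K(K+1)/2$. With $\lambda'=\lambda_{m+1}+2m+2$, the remaining exponents are chosen as in the table.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
variable&$\dot\sigma_c,\ \gamma$&$\sigma_c$&$\gamma\pm\sigma_c$&$G,\ r$&$G-r$&$\omega$\\
\hline\hline
row sum at most&$R^{2m+2}$&$1$&$R$&$R^{m+3}$&$R$&$R^{m+2}$\\
$\lambda-\lambda'$&$0$&$0$&$1$&$m+4$&$m+5$&$2m+7$\\
\hline
\end{tabular}
\end{center}
The largest exponent is
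\[\lambda(\omega)=\tfrac12\nu K(K+1)+8\nu K+13\le\tfrac12\nu(K+9)^2-1.\]
So every scaling factor is at least $R\eps_0\ge12\eps_0$. There are at least $b^m$ passes of $y_{m+1}$, and in each of them $G$ starts at $0$ and attains $\frac23$. This gives (i). Lemma \ref{test} gives (ii).
\end{proof}

\section{Optimality of the Method}

\subsection*{Continuous Output}

\begin{theorem}\label{sharp}
Let $w\to\infty$, and let $\nu$, $\beta$ and $\eps=e^{-L}$ depend on $w$ in such a way that
\[\beta\le w^{\mathcal O(1)},\qquad\nu\log w=o(L),\qquad\log L=o(\log w).\]
Put $\Gamma=\sqrt{2\nu L\log w}$.
\begin{itemize}
\item[(i)] For every $F\in\cA(w,\nu,\beta)$, the method of Section 3 computes a piecewise polynomial within $\eps$ of the solution on $[0,1]$. Its size, the number of block evaluations and the number of bit operations are at most $e^{(1+o(1))\Gamma}$.
\item[(ii)] For some $F\in\cL(w,\nu)$, every piecewise polynomial within $\eps$ of the solution on $[0,1]$ has size at least $e^{(1-o(1))\Gamma}$, whatever its breakpoints and degrees.
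\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{par} we have $D=\mathcal O(L)$. Hence $\log B=(1+o(1))\nu\log w$ and $\log(H+6K)=\mathcal O(\nu\log w)$. Since $\nu\log w=o(\Gamma)$, the claim follows from Theorem \ref{upper}.

(ii) Apply Proposition \ref{cascade} to the empty formula, with
\[K=\Big\lfloor\sqrt{2L/(\nu\log w)}\Big\rfloor-9,\qquad b=\Big\lfloor\frac{w}{13(K+3)}\Big\rfloor.\]
The assumptions give $K\to\infty$ and $\log b=(1-o(1))\log w$. Since $R\le w$, we have $\eps\le\eps_0$.

Let $\pi$ approximate the oscillating component within $\eps$. Then $\pi-A/2$ takes strictly alternating signs at $2b^{\nu K}$ points. A piece of degree $d$ contains at most $d+1$ of them. The size of $\pi$ is therefore at least $2b^{\nu K}=e^{(1-o(1))\Gamma}$.
\end{proof}

\subsection*{Final Values and the Price of Order}

An algorithm that only returns $x(1)$ need not write down the oscillations, and one might hope that it can average over them. Under a standard hypothesis this saves little. SETH \cite{IP} states that there is no $c<1$ such that, for every $k$, satisfiability of formulas in $s$ variables with at most $k$ literals per clause can be decided in time $\mathcal O(2^{cs})$.

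In this subsection the inputs are $w$ and a system $F\in\cL(w,\nu)$ whose coefficients have at most $(\log w)^2$ bits.

\begin{theorem}\label{seth}
Fix $\nu\ge1$ and $\kappa>0$. Then $x(1)$ can be computed within $w^{-\kappa}$ in time
\[\mathcal O\big(w^{\sqrt{2\nu\kappa}+2\nu+3}\big).\]
If $\kappa\ge72\nu$ and SETH holds, no algorithm does so in time $\mathcal O\big(w^{\sqrt{2\nu\kappa}-10\nu}\big)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{upper} with $\beta=2$. Then $D=\mathcal O(\log w)$, $B=w^{\nu+o(1)}$ and $N=w^{\sqrt{2\nu\kappa}+2\nu+o(1)}$. A block evaluation takes time $w^{2+o(1)}$. This proves the upper bound.

Suppose that time $\mathcal O(w^\alpha)$ is possible for $\alpha=\sqrt{2\nu\kappa}-10\nu$. Put $K=\lfloor\sqrt{2\kappa/\nu}\rfloor-9\ge3$ and $m=\nu K$. Then $m>\max(\alpha,2)$.

Let $\Phi$ have $s$ variables and at most $k$ literals per clause, so that it has $\mathcal O(s^k)$ distinct clauses. Put $b=2^{\lceil s/m\rceil}$ and $w=13b(K+3)=\mathcal O(2^{s/m})$. For large $s$ Proposition \ref{cascade} applies. Its system has coefficients of $\mathcal O(\log w)$ bits and can be written down in time $w^{2+o(1)}$. As $w^{-\kappa}\le\eps_0$, the approximate final value tells whether $\Phi$ is satisfiable. The total time is $2^{s\max(\alpha,2)/m+o(s)}$. The number $\max(\alpha,2)/m<1$ does not depend on $k$, which contradicts SETH.
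\end{proof}

For $\kappa<72\nu$ we have $\sqrt{2\nu\kappa}<12\nu$. So under SETH the optimal exponent is $\sqrt{2\nu\kappa}+\mathcal O(\nu)$ for all $\kappa$.

A method of order $p$ needs work proportional to $\eps^{-1/p}$. We can now say how the constant of proportionality depends on the program.

\begin{corollary}\label{price}
Fix $\nu\ge1$ and an integer $p\ge12$, and consider running times of the form
\[w^\alpha\,\eps^{-1/p}\,\big(\log(w/\eps)\big)^{\mathcal O(1)}\]
for accuracy $\eps$. The method of Section 3 achieves $\alpha=\nu p/2+2\nu+2$. No algorithm that lists the coefficients of a piecewise polynomial approximation on $[0,1]$ achieves $\alpha<\nu p/2-10\nu$. Under SETH the same is true for algorithms that only compute $x(1)$.
\end{corollary}

\begin{proof}
For the upper bound insert $\sqrt{2L\log B}\le L/p+\frac p2\log B$ and $B=w^\nu D^{\mathcal O(1)}$ into \eqref{N}.

For the lower bounds take $\kappa=\nu p^2/2\ge72\nu$ and $\eps=w^{-\kappa}$. The running time becomes $w^{\alpha+\nu p/2+o(1)}$, where $\alpha+\nu p/2<\nu p-10\nu=\sqrt{2\nu\kappa}-10\nu$. Under SETH this contradicts Theorem \ref{seth}. For piecewise polynomial output use Proposition \ref{cascade} with $K=p-9$ and $w=13b(K+3)$. Counting sign changes as in Theorem \ref{sharp} gives a size of at least $2b^{\nu K}=\Omega(w^{\nu p-9\nu})$, which exceeds the running time.
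\end{proof}

\subsection*{High Precision}

\begin{theorem}\label{pspace}
Given $F\in\cL(w,1)$ and an integer $k$ in unary, $x(1)$ can be computed within $2^{-k}$ in polynomial space. This task is PSPACE-hard.
\end{theorem}

\begin{proof}
Euler's method with $2^{k+2}$ steps and slopes rounded to $k+2$ bits has defect at most $2^{-k-1}$. By \eqref{gron} it has the required accuracy, and it runs in polynomial space, as observed in \cite{Ko}.

For hardness we reduce from the PSPACE-complete problem of deciding
\[\forall\xi_1\exists\xi_2\cdots\forall\xi_{m-1}\exists\xi_m\ \Phi(\xi),\]
where $m$ is even and $\Phi$ is in conjunctive normal form \cite{SM}. Put $V_{m+1}=\Phi\in\{0,1\}$. Let $V_g(\xi_1,\dots,\xi_{g-1})$ be $1$ if $V_{g+1}$ vanishes for both values of $\xi_g$, and $0$ otherwise. Then $V_1$ is the truth value sought.

Take the clock \eqref{clock} with $\nu=1$, $K=m$ and $b=4$, so that $R=48$. Cell $i$ of $y_g$ stands for $\xi_g=i\bmod2$. Add the equations \eqref{e1} and \eqref{e2}, and put $G_{m+1}=G$ and $T_{m+1}=r$. Note that Lemma \ref{test} needs no bound on the number of clauses.

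Let $W$ be the quadratic B-spline with knots $0,1,2,3$. It satisfies $0\le W\le1$ and $\int W=1$. Put
\[Z(y)=\sum_{j=0}^{21}W(y-j)-\sum_{j=24}^{45}W(y-j).\]
Then $|Z|\le1$, and $Z$ equals $1$ on the cores of cells $0,1$ and $-1$ on the cores of cells $2,3$. Both $Z'$ and $W'(\cdot-22)$ are profiles. For $g=1,\dots,m$ add the equations
\begin{gather*}
\dot\chi_g=v_gZ'(y_g),\qquad\dot G_g=v_gW'(y_g-22),\\
\dot T_g=v_{g+1}\big[(G_{g+1}-T_{g+1}-1+\chi_g)_+-(G_{g+1}-T_{g+1}-1-\chi_g)_+\big].
\end{gather*}
Write $\Pi_g=(G_g-T_g)_+$. We claim the following for $g=m+1,\dots,1$.
\begin{itemize}
\item $\Pi_g\le1$, and $\Pi_g$ vanishes outside the passes of $y_g$.
\item The integral of $v_g\Pi_g$ over a forward pass of $y_g$ is the value of $V_g$ at its address. Over a backward pass it is that value if $g=m+1$, and zero if $g\le m$.
\end{itemize}
For $g=m+1$ this is Lemma \ref{test}. Assume the claim for $g+1$.

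We first check that $\dot T_g=v_{g+1}\chi_g\Pi_{g+1}$. Where $\Pi_{g+1}=0$, both terms in the bracket vanish because $|\chi_g|\le1$. Where $\Pi_{g+1}>0$, Lemma \ref{nest} shows that $y_g$ is in a forward pass and in a core. There $\chi_g=Z(y_g)=\pm1$, and the identity follows from $\Pi_{g+1}\le1$.

Consequently $T_g$ changes only in forward passes of $y_g$. In such a pass it increases in cells $0$ and $1$ by a total of $V_{g+1}(\dots,0)+V_{g+1}(\dots,1)$, or by twice this amount if $g=m$. It is constant while $21\le y_g\le27$, and it decreases by the same total in cells $2$ and $3$. So $T_g\ge0$, and $T_g$ returns to zero after every pass.

By Lemma \ref{replay}, $G_g$ is positive only in forward passes while $22<y_g<25$, and there $G_g=W(y_g-22)$. At these times $T_g$ is a nonnegative integer, which is zero exactly if $V_g=1$. Hence $\Pi_g=V_gG_g$ at these times and $\Pi_g=0$ at all others. This proves the claim.

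The equation $\dot\omega=v_1\Pi_1$ now gives $\omega(1)=V_1$. All switching variables are affine in the state, so the depth is one. There are polynomially many variables, their dependencies are acyclic, and all row sums are at most $(M+1)R^{\mathcal O(m)}$. Rescaling as in Proposition \ref{cascade} therefore needs only polynomially large exponents. It yields, in polynomial time, a system in $\cL(w,1)$ for which polynomially many digits of $x(1)$ determine $V_1$.
\end{proof}

\section{Final Remarks}

The structure of the evaluation procedure makes every convergence order available. In the worst case, however, raising the order by two asymptotically costs a factor $w^\nu$. Balancing this against $\eps^{-1/p}$ shows that the best order in the range of Theorem \ref{sharp} is about $\sqrt{2L/(\nu\log w)}$.

The lower bounds concern families of growing width whose components live on very different scales. They do not restrict the cost for one fixed system as $\eps\to0$. The additive term $\mathcal O(\nu)$ in Theorem \ref{seth} is not determined, and so the exact cost of the low orders treated in \cite{GHRS} remains open. The method of Section 3 has not been implemented, and its constants were chosen for ease of proof. It is not designed to preserve energy.

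\begin{thebibliography}{MPCB14}

\bibitem[DGR00]{DGR} A.~Dutt, L.~Greengard and V.~Rokhlin. Spectral deferred correction methods for ordinary differential equations. \emph{BIT} 40, 2000.

\bibitem[FGZ25]{FGZ} M.~Feischl, B.~Gr\"assle and F.~Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.

\bibitem[GHRS17]{GHRS} A.~Griewank, R.~Hasenfelder, M.~Radons and T.~Streubel. Integrating Lipschitzian dynamical systems using piecewise algorithmic differentiation. arXiv:1701.00745.

\bibitem[Gri13]{Gri} A.~Griewank. On stable piecewise linearization and generalized algorithmic differentiation. \emph{Optim. Methods Softw.} 28, 2013.

\bibitem[GST20]{GST} A.~Griewank, T.~Streubel and C.~Tischendorf. On the abs-polynomial expansion of piecewise smooth functions. \emph{Optim. Methods Softw.}, 2020. doi:10.1080/10556788.2020.1817448.

\bibitem[IP01]{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62, 2001.

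\bibitem[Kaw10]{Kaw} A.~Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. \emph{Comput. Complexity} 19, 2010. arXiv:1004.4622.

\bibitem[KB15]{KB} K.~A. Khan and P.~I. Barton. Switching behavior of solutions of ordinary differential equations with abs-factorable right-hand sides. \emph{Systems Control Lett.} 84, 2015.

\bibitem[Ko83]{Ko} K.-I Ko. On the computational complexity of ordinary differential equations. \emph{Inform. and Control} 58, 1983.

\bibitem[MPCB14]{MPCB} G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio. On the number of linear regions of deep neural networks. \emph{Proc. NIPS}, 2014.

\bibitem[PW10]{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. \emph{Proc. SODA}, 2010.

\bibitem[SM73]{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. \emph{Proc. STOC}, 1973.

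\bibitem[Ste78]{Ste} H.~J. Stetter. The defect correction principle and discretization methods. \emph{Numer. Math.} 29, 1978.

\bibitem[STG18]{STG} T.~Streubel, C.~Tischendorf and A.~Griewank. Piecewise polynomial Taylor expansions -- the generalization of Fa\`a di Bruno's formula. ZIB Report, Zuse Institute Berlin, 2018.

\bibitem[Tel16]{Tel} M.~Telgarsky. Benefits of depth in neural networks. \emph{Proc. COLT}, 2016.

\end{thebibliography}

\end{document}
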